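\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{itheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Yr}{Y^{\mathrm{rep}}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\normal}{\mathrm{normal}}
\newcommand{\imat}{\mathbb{I}}

\title{Identifiability, Falsifiability and Fit:\\ A Neyman--Pearson Lemma for Posterior Predictive Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power a posterior predictive check can have when its discrepancy is chosen as well as possible, and we show that the answer is governed by identifiability. Take any Bayesian model with a proper prior, and any data distribution at finite Kullback--Leibler divergence from the prior predictive. We show that a single statistic is nearly most powerful at all small thresholds. It is the solution $h$ of $h\cdot Kh=L$, where $L$ is the likelihood ratio and $K$ is the posterior predictive operator. The divergence splits exactly into two parts. One measures posterior concentration. The other equals, up to a sharp logarithmic term, the largest expected negative log $p$-value of any check. An expansion that improves fit must therefore reduce one of them. We also characterize all attainable posterior predictive $p$-values. Among models with the same prior predictive density, this shows that better identification is equivalent to weaker checks. For hierarchical models we find the optimal exponent of the $p$-value, and a statistic that attains it without knowledge of the alternative.
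\end{abstract}

\section{Introduction}

A Bayesian analysis often proceeds by checking a model, enlarging it where it fails, and checking it again. \citet{Cad} argued that this process threatens both the identification of parameters and the power of the checks. That paper represents the two by mutual informations, and proves that they cannot both increase under a sufficiently complex expansion.

It leaves open whether the trade-off holds for power itself. The mutual informations are averages under the model, while power concerns data that do not come from the model. Moreover, as that paper observes, a check that has lost its power might be rescued by a better test quantity. To rule this out, one needs to know what the best test quantity can do. We therefore ask two questions.

\begin{enumerate}
\item[] \textbf{(Question 1) What is the most that a posterior predictive check can detect?} Given a model and an alternative, how small can the $p$-value be made, and with which discrepancy?
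\item[] \textbf{(Question 2) How is this limit related to identifiability?} Does a trade-off remain once the discrepancy has been optimized?
\end{enumerate}

Theorem \ref{thm:main} answers both questions up to logarithmic terms, in finite samples and without regularity conditions. Theorem \ref{thm:exact} gives exact answers: it describes all possible rejection regions, and shows that at fixed fit the orderings of models by identifiability and by falsifiability are opposite. Theorem \ref{thm:universal} shows that for hierarchical models the optimal rate can be reached without specifying an alternative.

\subsection{Models and Expansions}

A model consists of a parameter $\Phi$ with proper prior $\pi$ and data $Y$ with sampling distribution $F_\Phi$. Both take values in Polish spaces. The prior predictive distribution is $m=\int F_\phi\,\pi(d\phi)$. Following \citet{Cad}, a model with $\Phi=(\Theta,\Lambda)$ is an \emph{expansion} of a base model with $\Phi=\Theta$ if conditioning on some value $\Lambda=\lambda_0$ returns the base model.

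The data are actually drawn from a distribution $Q$, which we call the \emph{alternative}. We assume throughout that the \emph{misfit}
\[
D=\KL(Q\,\|\,m)
\]
is finite, and we write $L=dQ/dm$. When $Q$ is the prior predictive of a rival model, $L$ is the Bayes factor.

\subsection{Identifiability and Falsifiability}

By identifiability we mean the ability of the data to concentrate the posterior on a small part of the prior. By falsifiability we mean their ability to produce a small posterior predictive $p$-value.

Let $\Yr$ be a second draw from $F_\Phi$, independent of $Y$ given $\Phi$. A \emph{discrepancy} is a measurable real function $T(y,\phi)$, and its $p$-value is
\[
p_T(y)=\P\big(T(\Yr,\Phi)\ge T(Y,\Phi)\mid Y=y\big)
\]
\citep{Meng,GMS}. A \emph{statistic} is a discrepancy free of $\phi$. Two-sided checks are included by using $|T|$. The check rejects at threshold $\alpha$ if $p_T\le\alpha$.

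We sometimes allow a \emph{jittered} discrepancy $T(y,\phi,v)$. Here $Y$ and $\Yr$ receive independent uniform variables $V$ and $V^{\mathrm{rep}}$, which are integrated out in $p_T$. The $p$-value is still a function of $y$ alone; the mid-$p$-value is an example. All our upper bounds on power allow jitter.

\subsection{Related Work}

The null behavior of $p_T$ is well understood. \citet{Meng} proved that $m(p_T\le\alpha)\le2\alpha$, and \citet{BR} extended this to finitely many replicates. \citet{RDL} found all null distributions that arise as both the model and the discrepancy vary. They remark that this gives no useful bound on how conservative a check can be. Theorem \ref{thm:exact} describes what is attainable within each fixed model.

Less is known about power. \citet{RVV} computed local asymptotic power in regular parametric models, for asymptotically normal statistics and discrepancies, including those based on the efficient score. Much later work changes the procedure, by calibrating the $p$-value \citep{Hjort}, holding out data \citep{Moran,LH}, or testing several statistics jointly \citep{CadJoint}. We keep the procedure and optimize over all discrepancies. We know of no earlier solution of this problem for general models.

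The closest identity to ours is due to \citet{DER}. For Besag--Clifford e-values built from the likelihood ratio, they show that the limiting loss in expected log evidence is a KL divergence. In our setting it would be the divergence of the average posterior from the prior. Their result concerns a different test and a fixed statistic.

Our proofs borrow several ideas.
\begin{enumerate}
\item The equation $h\cdot Kh=L$ is a symmetric Schr\"odinger system, or matrix scaling problem \citep{Sinkhorn,Csiszar}. Such systems also underlie the rate function of \citet{DV}, and \citet{Feydy} exploit positive definiteness in them. Our existence proof adapts the argument for log-optimal portfolios \citep{BC,LRR}.
\item Theorem \ref{thm:exact}(a) is a version of Border's theorem on reduced-form auctions \citep{Border,CKM}, with $Y$ and $\Yr$ as the two bidders. Part (b) uses the smallest-last ordering of a graph \citep{MB}.
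\item We compare checks by the size of their log $p$-values, as in \citet{Bahadur}. Theorem \ref{thm:universal} is an analogue of the universal test of \citet{Hoeffding}, and uses the same counting of histograms.
\end{enumerate}

\subsection{Outline of Paper}

Section \ref{sec:toy} shows by example that the classical Neyman--Pearson statistic is not optimal. Section \ref{sec:main} defines our quantities and states the results. Section \ref{sec:examples} works through three expansions, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\subsection{Notation}

The symbols $\P$ and $\E$ refer to the model, and $\E_Q$ to $Y\sim Q$. The law of $(Y,\Yr)$ under the model is $\mu$, and $B^2=B\times B$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. Relations between functions of $y$ hold $m$-almost everywhere. A positive function is \emph{tame} if it is bounded and bounded away from zero.

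\section{A Toy Example}\label{sec:toy}

Let $Y\in\{1,2,3\}$ and $\Phi\in\{a,b\}$. For small $\epsilon>0$, set
\[
\pi(a)=\epsilon^2,\qquad F_a=(1-\epsilon,\ \epsilon,\ 0),\qquad F_b=(0,\ \epsilon^2,\ 1-\epsilon^2),
\]
and take $Q=(\tfrac12,\tfrac12,0)$. Then $m(1)=\epsilon^2(1-\epsilon)$ and $m(2)=\epsilon^2(1+\epsilon-\epsilon^2)$, so $L(1)>L(2)>L(3)$. The check based on $L$ has
\[
p_L(1)=1-\epsilon,\qquad p_L(2)=\frac{\epsilon+\epsilon^2(1-\epsilon^2)}{1+\epsilon-\epsilon^2}\sim\epsilon .
\]
The statistic $T=1\{y=2\}$ instead has
\[
p_T(2)=\frac{\epsilon^2(2-\epsilon^2)}{1+\epsilon-\epsilon^2}\sim2\epsilon^2 .
\]
For $\epsilon=0.1$ we get $p_L(2)\approx0.101$ and $p_T(2)\approx0.018$. At threshold $0.05$, the likelihood ratio has power $0$ and $T$ has power $1/2$.

Outcomes $1$ and $2$ are about equally surprising under $m$. Outcome $1$ identifies the parameter, and once the parameter is known it is no longer surprising. Outcome $2$ leaves most of the posterior on $b$, so its surprise remains available to a check. A good statistic must discount the part of the likelihood ratio that the posterior will absorb.

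\section{The Trade-Off Between Identifiability and Power}\label{sec:main}

We first state the main result informally.

\begin{itheorem}
For every model and alternative,
\[
\textup{\textbf{identifiability}}+\textup{\textbf{falsifiability}}=\textup{\textbf{misfit}},
\]
up to an error that is logarithmic in the falsifiability. The falsifiability is attained, to the same accuracy, by a statistic that does not involve the parameter.
\end{itheorem}

\subsection{Background}

For nonnegative functions $u(y)$ and $g(\phi)$, define
\[
Su(\phi)=\int u\,dF_\phi,\qquad \Pi g(y)=\E[g(\Phi)\mid Y=y],\qquad K=\Pi S .
\]
Thus $Ku(y)=\E[u(\Yr)\mid Y=y]$. Being conditional expectations, $S$ and $\Pi$ are contractions between $L^2(m)$ and $L^2(\pi)$. They satisfy
\begin{equation}\label{eq:adjoint}
\int u\,\Pi g\,dm=\langle Su,g\rangle,\qquad
\int u\,Kv\,dm=\langle Su,Sv\rangle=\E[u(Y)v(\Yr)] .
\end{equation}
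In particular $\mu(B^2)=\|S1_B\|^2$.

We will use two elementary bounds. For a statistic $u\ge0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
p_u\le Ku/u\quad\text{on }\{u>0\}.
\end{equation}
For any discrepancy $T$ and event $B$,
\begin{equation}\label{eq:half}
\int_B p_T\,dm\ \ge\ \tfrac12\,\mu(B^2).
\end{equation}
Indeed, given that $Y$ and $\Yr$ both lie in $B$, the two discrepancy values are exchangeable. The replicated value is therefore at least the observed one with probability at least $1/2$.

\subsection{Definitions of Quantities for Theorem \ref{thm:main}}

\subsubsection{Identifiability Measure}

\begin{definition}
The identifiability under $Q$ of a subvector $\Psi$ of $\Phi$ is
\[
\Id_\Psi=\sup\Big\{2\,\E_Q\log\E[g(\Psi)\mid Y]\ :\ g\ge0,\ \E g(\Psi)^2\le1\Big\}.
\]
We write $\Id=\Id_\Phi$.
\end{definition}

This measures how far data from $Q$ can raise the posterior mean of a quantity above its prior scale. The choice $g=1$ gives $\Id\ge0$, with equality if the posterior always equals the prior. The choice $g=1_C/\sqrt{\pi(C)}$ gives
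\[
\Id\ \ge\ \log\frac1{\pi(C)}+2\,\E_Q\log\P(\Phi\in C\mid Y).
\]
So $\Id$ is large when the data reliably put substantial posterior mass on a set of small prior mass. Section \ref{sec:alt} relates $\Id$ to mutual information.

\subsubsection{Falsifiability Measure}

\begin{definition}
The power envelope and the falsifiability under $Q$ are
\[
\Pow(\alpha)=\sup_T Q(p_T\le\alpha),\qquad \Fa=\sup_T\E_Q[-\log p_T],
\]
where the suprema run over all discrepancies.
\end{definition}

\subsubsection{The Predictive Root}

\begin{definition}
A predictive root of $L$ is a statistic $h\ge0$ such that
\begin{equation}\label{eq:root}
h\cdot Kh=L .
\end{equation}
On $\{L>0\}$ we put $Z=\log(h/Kh)$, and we set $J=\E_QZ$.
\end{definition}

If the data carry no information about $\Phi$, then $h=L$ and $J=D$. In general, the factor $Kh$ supplies the discount suggested by Section \ref{sec:toy}.

\subsection{Main Result}

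\begin{theorem}[Neyman--Pearson Lemma and Trade-off]\label{thm:main}
For every model and every alternative with $D<\infty$, the following hold.
\begin{enumerate}
\item[(a)] There is exactly one predictive root $h$. The variable $Z$ is $Q$-integrable, $J\ge0$, and
\[
\Id+J=D .
\]
\item[(b)] For all $\alpha,\beta>0$,
\[
Q\big(e^{-Z}\le\alpha\big)\le Q(p_h\le\alpha)\le\Pow(\alpha)\le
Q\big(e^{-Z}\le\beta\big)+\frac{2\alpha}{\beta}\log\Big(1+\frac1\alpha\Big).
\]
\item[(c)] The falsifiability is finite, and
\[
J\le\E_Q[-\log p_h]\le\Fa\le J+1+\log^+\Fa .
\]
Each of the two bounds on $\Fa$ is attained, for every value of $J$. In particular,
\[
D\le\Id+\Fa\le D+2+\log(1+J).
\]
\end{enumerate}
\end{theorem}

The upper bounds come from the next lemma. It limits how often a posterior mean can be large while a $p$-value is small.

\begin{lemma}\label{lem:key}
Let $w\ge0$ be concave and nondecreasing on $[0,1]$, and positive on $(0,1]$. For every discrepancy $T$, jittered or not, and every $g\ge0$ with $\|g\|=1$,
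\[
\int\frac{(\Pi g)^2}{w(p_T)}\,dm\ \le\ \int_0^1\frac{dx}{w(x)} .
\]
\end{lemma}

\begin{proof}
Let $U$ be the probability, given $(Y,\Phi,V)$, that the replicated discrepancy is at least the observed one. Then $p_T(Y)=\E[U\mid Y]$. Given $\Phi$, the variable $U$ is an ordinary $p$-value, so it is stochastically at least uniform. The conditional Cauchy--Schwarz and Jensen inequalities give
\[
\E[g(\Phi)\mid Y]^2\le\E\Big[\frac{g(\Phi)^2}{w(U)}\,\Big|\,Y\Big]\,\E[w(U)\mid Y]
\le\E\Big[\frac{g(\Phi)^2}{w(U)}\,\Big|\,Y\Big]\,w(p_T(Y)).
\]
Divide by $w(p_T(Y))$ and take expectations. Since $1/w$ is nonincreasing, $\E[1/w(U)\mid\Phi]\le\int_0^1dx/w(x)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is proved in Appendix \ref{app:root}. By \eqref{eq:markov}, $p_h\le e^{-Z}$ holds $Q$-almost surely. This gives the lower bounds in (b) and (c).

Put $g=Sh$. By \eqref{eq:adjoint} and \eqref{eq:root}, $\|g\|^2=\int L\,dm=1$, and $(\Pi g)^2=(Kh)^2=Le^{-Z}$ on $\{L>0\}$. Lemma \ref{lem:key} therefore gives, for every $T$,
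\begin{equation}\label{eq:master}
\E_Q\Big[\frac{e^{-Z}}{w(p_T)}\Big]\le\int_0^1\frac{dx}{w(x)} .
\end{equation}
Take $w(x)=x+\alpha$. The right side is $\log(1+1/\alpha)$, and the integrand on the left exceeds $\beta/(2\alpha)$ on $\{p_T\le\alpha,\ e^{-Z}>\beta\}$. This proves (b).

Next take $w(x)=x^s$ with $0<s<1$. Jensen's inequality in \eqref{eq:master} gives
\[
s\Fa\le J-\log(1-s).
\]
The choice $s=1/2$ shows that $\Fa\le2J+2\log2<\infty$. If $\Fa>1$, the choice $s=1-1/\Fa$ gives $\Fa\le J+1+\log\Fa$. If $\Fa\le1$, the upper bound is trivial. The last display of (c) follows from (a) and $\log^+\Fa\le1+\log(1+J)$.

For sharpness let $\Phi$ be constant, so that $J=D$. If $Q$ is the point mass at an atom $y$ of $m$, every unjittered discrepancy has $p_T(y)\ge m(\{y\})=e^{-J}$, so $\Fa=J$. Now let $m$ be uniform on $(0,1)$ and $Q=\mathrm{Beta}(1/c,1)$ with $c\ge1$. Then $J=c-1-\log c$, and $T(y)=-y$ has $\E_Q[-\log p_T]=c$. Since $x-\log x$ is increasing on $[1,\infty)$, the upper bound forces $\Fa=c$ and holds with equality.
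\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item By (b), the check based on $h$ at threshold $2\alpha\log(1+1/\alpha)/\epsilon$ has power at least $\Pow(\alpha)-\epsilon$. The same $h$ serves for every $\alpha$. This comparison is informative for small $\alpha$. Theorem \ref{thm:exact}(b) is exact at every threshold.
\item For independent components, predictive roots multiply and the variables $Z$ add. Take $n$ independent copies of a model and alternative with $v=\mathrm{Var}_Q Z\in(0,\infty)$, and let $\alpha_n=\exp(-nJ-t\sqrt{nv})$. Apply (b) with $\beta=n^2\alpha_n$ and the central limit theorem. Both the power envelope and the power of the predictive root at $\alpha_n$ converge to the standard normal upper tail at $t$.
\end{enumerate}

\subsubsection{Implications for Model Expansion}

Consider a base model and an expansion, both with finite misfit to $Q$. Let $b=D_\base-D$, the expected log Bayes factor in favor of the expansion. Let $\Delta=\Id_{(\Theta,\Lambda)}-\Id_\Theta\ge0$ be the identifiability that $\Lambda$ adds to that of the shared parameter in the expanded model. Subtracting two instances of Theorem \ref{thm:main}(a) gives the following.

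\begin{corollary}\label{cor:exp}
We have
\[
(\Id_\Theta-\Id_\base)+(J-J_\base)=-(b+\Delta).
\]
If $b+\Delta\ge0$, a gain in either $\Id_\Theta$ or $J$ forces a loss at least as large in the other. This applies whenever the expansion fits at least as well as the base model. If $b+\Delta<0$, at least one of the two increases.
\end{corollary}

By Theorem \ref{thm:main}(c), a loss in $J$ cannot be repaired by a new discrepancy, beyond the logarithmic term. If $\Lambda$ enters only the prior, then $\Delta=0$, because replacing $g(\Theta,\Lambda)$ by $\E[g\mid\Theta]$ preserves its posterior mean and does not increase its norm. Even such an expansion can improve both quantities only by fitting $Q$ worse.

\subsubsection{Implications for Test Statistics}

\begin{proposition}\label{prop:stat}
For tame $u$, let
\[
W(u)=2\,\E_Q\log u-\log\E[u(Y)u(\Yr)].
\]
\begin{enumerate}
\item[(a)] We have $\sup_uW(u)=D+J$. Moreover $\E_Q[-\log p_u]\ge W(u)-D$ for every tame $u$.
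\item[(b)] The likelihood ratio satisfies $\E_Q[-\log p_L]\ge J/2$, and the constant $1/2$ is best possible.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

The objective $W$ is concave in $\log u$. It can be estimated from simulations of $Q$ and of pairs of datasets that share a prior draw, so it requires no posterior computation. Any $u$ within $\epsilon$ of the supremum yields an expected negative log $p$-value of at least $J-\epsilon$.

\subsection{An Exact Trade-Off at Fixed Fit}

Once jitter is allowed, \eqref{eq:half} is the only constraint on a posterior predictive $p$-value. This leads to statements with no error term.

\begin{theorem}[Attainable Checks]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be a measurable function of $y$ with values in $[0,1]$. Some jittered discrepancy has $p_T\le p$ if and only if $\int_Bp\,dm\ge\frac12\mu(B^2)$ for every event $B$.
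\item[(b)] Let $0<\alpha<1$. Some jittered discrepancy has $p_T\le\alpha$ on the event $A$ if and only if
\begin{equation}\label{eq:region}
\P(\Yr\in B\mid Y\in B)\le2\alpha\quad\text{for all }B\subseteq A\text{ with }m(B)>0 .
\end{equation}
In that case some unjittered statistic has $p_T\le2\alpha$ on $A$.
\item[(c)] Consider two models for $Y\in\mathbb R^n$ whose sampling distributions have Lebesgue densities and whose prior predictive distributions coincide. The following are equivalent.
\begin{enumerate}
\item[(i)] Model 2 is at least as identifiable: $\Id_1\le\Id_2$ for every alternative $Q$.
\item[(ii)] For every bounded $u$, $\mathrm{Var}\,\E[u(Y)\mid\Phi_1]\le\mathrm{Var}\,\E[u(Y)\mid\Phi_2]$.
\item[(iii)] Model 1 is at least as falsifiable: for every jittered check of model 2, some jittered check of model 1 has a $p$-value that is no larger at almost every dataset.
\end{enumerate}
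\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item By (b), the power envelope of jittered checks is exactly the supremum of $Q(A)$ over the events satisfying \eqref{eq:region}. Also, whatever a parameter-dependent discrepancy rejects at threshold $\alpha$, some statistic rejects at threshold $2\alpha$.
\item Integrating a block of parameters out of a model preserves $m$, and gives (ii) by Jensen's inequality. Redrawing latent variables in the replicates can therefore always match a check that holds them fixed.
\end{enumerate}

\subsection{Checks for an Unknown Alternative}

Now let $Y=(Y_1,\dots,Y_n)$, where each group $Y_i$ lies in a Polish space $\mathcal X$. Fix finite partitions $\mathcal A_n$ of $\mathcal X$, each refining the last, that generate the Borel sets and have $|\mathcal A_n|=o(n/\log n)$. If $\mathcal X$ is finite, use the partition into points.

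Let $C(y)$ be the set of datasets with the same histogram over $\mathcal A_n$ as $y$. We call these sets \emph{classes}. Their number satisfies $N_n\le(n+1)^{|\mathcal A_n|}=e^{o(n)}$. Define the statistic
\[
H(y)=-\mu\big(C(y)^2\big)=-\int F_\phi\big(C(y)\big)^2\,\pi(d\phi).
\]
A dataset is thus extreme when two replicates with a common parameter are unlikely both to reproduce its histogram. The definition does not involve an alternative.

\begin{theorem}[A Universally Efficient Statistic]\label{thm:universal}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\mathcal X$ is finite, and that $\mu$ is unchanged when the same permutation is applied to the groups of $Y$ and of $\Yr$. For every exchangeable alternative $Q$ and all $\alpha,\beta>0$,
\[
\Pow(\alpha)\le Q(p_H\le\beta)+2N_n\alpha/\beta .
\]
\item[(b)] Let $\Lambda$ have a prior $\nu$ with full support on a compact metric space. Given $\Lambda=\lambda$, let the pairs $(\Theta_i,Y_i)$ be independent copies of a one-group model, whose law $\mu_\lambda$ of data and replicate is continuous in $\lambda$ in total variation. Put $\Phi=(\Theta_1,\dots,\Theta_n,\Lambda)$.

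Let the data have law $Q^n$. Suppose that the one-group quantities $D_\lambda$ and $J_\lambda$ for $Q$ are finite and continuous in $\lambda$, and define
\begin{equation}\label{eq:rate}
J_*=\min_\lambda\,(D_\lambda+J_\lambda)-\min_\lambda D_\lambda .
\end{equation}
If $r<J_*$, then $Q^n(p_H\le e^{-nr})\to1$. If $r>J_*$, then $Q^n(p_{T_n}\le e^{-nr})\to0$ for every sequence of discrepancies $T_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:universal}.
\end{proof}

The model in (b) is an expansion of the base model with $\Lambda=\lambda_0$, whose exponent is $J_{\lambda_0}$. Suppose that $\lambda_0$ minimizes $D_\lambda$, so the expansion offers no better fit. Then $J_*\le J_{\lambda_0}$. The inequality is strict if $\lambda_0$ is an interior point of a Euclidean parameter set, both functions are differentiable there, and $\nabla J_{\lambda_0}\ne0$. A single unnecessary hyperparameter can thus inflate the best $p$-value by a factor exponential in $n$.

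\subsection{Relation to the Mutual Information Measures}\label{sec:alt}

By \eqref{eq:root}, $h(y)h(y')\,\mu(dy,dy')$ is a probability measure and $2\E_Q\log h=D+J$. Gibbs' inequality then gives $D+J\le\KL(Q\otimes Q\,\|\,\mu)$, so
\begin{equation}\label{eq:sandwich}
2D-\KL(Q\otimes Q\,\|\,\mu)\ \le\ \Id\ \le\ D .
\end{equation}
Suppose that $I(Y;\Phi)$ is finite, take $Q=F_\phi$, and average over the prior. The right side becomes $I(Y;\Phi)$, the identifiability mutual information of \citet{Cad}. The left side becomes $I(Y;\Phi)-I(\Yr;\Phi\mid Y)$, the sum of that paper's identifiability and falsifiability mutual informations. In this sense $\Id$ is a version of the identifiability mutual information for a single, possibly misspecified, data distribution.

\section{Example Computations}\label{sec:examples}

All three examples rest on one calculation, given in Appendix \ref{app:gauss}. Let $Y\mid\Phi\sim\normal(M(\Phi),\imat)$, where $M(\Phi)\sim\normal(0,\Sigma)$ under the prior. Let $Q$ be a mean-zero alternative $Q_0$ translated by $\delta$. Then
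\begin{equation}\label{eq:gauss}
\begin{split}
D(Q)&=D(Q_0)+\tfrac12\,\delta^T(\imat+\Sigma)^{-1}\delta,\\
J(Q)&=J(Q_0)+\tfrac12\,\delta^T(\imat+\Sigma)^{-1}(\imat+2\Sigma)^{-1}\delta .
\end{split}
\end{equation}
If $Q_0=m$, then $D(Q_0)=J(Q_0)=0$, and the predictive root is an increasing function of $\delta^T(\imat+2\Sigma)^{-1}y$. This is the likelihood ratio statistic computed as if the prior covariance were doubled.

\subsection{Example 1: Linear Regression}

\paragraph{Models.} The base model is a regression with unit noise variance and independent $\normal(0,\sigma^2)$ coefficients. The expansion adds a unit-norm predictor $x$, orthogonal to the others, with the same prior on its coefficient. Under $Q$, the data are a draw from the base prior predictive plus $tx$.

\paragraph{Effect on falsifiability.} The two models and $Q$ factor into the direction of $x$ and its orthogonal complement. Only the first factor contributes, and \eqref{eq:gauss} gives
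\[
J_\base=\frac{t^2}2,\qquad J=\frac{t^2}{2(1+\sigma^2)(1+2\sigma^2)}+c_\sigma,\qquad 0\le c_\sigma\le\tfrac12\log2 .
\]

\paragraph{Comparison with Theorem \ref{thm:main}.} For large $t$, the expansion divides $\Fa$ by about $(1+\sigma^2)(1+2\sigma^2)$, which is unbounded in $\sigma$. For the same expansion, the falsifiability mutual information falls by less than $\frac12\log2$ \citep[Section 4.1]{Cad}. The proxy has the right sign here, but it can understate the loss by any amount.

\subsection{Example 2: Unknown Variance Components}

\paragraph{Models.} Given $\Lambda$, let $\Theta_i\sim\normal(0,\Lambda)$ and $Y_i\sim\normal(\Theta_i,1-\Lambda)$, independently over $i$. The base model fixes $\Lambda=\lambda_0$. The expansion uses a prior with support $[\lambda_1,\lambda_2]\subset(0,1)$ containing $\lambda_0$. Let $Q=\normal(\delta,1)$.

\paragraph{Effect on identifiability and falsifiability.} After rescaling, \eqref{eq:gauss} gives
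\[
D_\lambda=\frac{\delta^2}2,\qquad \Id_\lambda=\frac{\delta^2}2\cdot\frac{2\lambda}{1+\lambda},\qquad J_\lambda=\frac{\delta^2}2\cdot\frac{1-\lambda}{1+\lambda}.
\]

\paragraph{Comparison with Theorems \ref{thm:exact} and \ref{thm:universal}.} These models share a prior predictive, and $\Id_\lambda$ rises exactly as $J_\lambda$ falls. By \eqref{eq:rate}, $J_*=J_{\lambda_2}$. The exponent is set by the most identifiable model in the support of the prior, however little mass lies near it.

\subsection{Example 3: An Unnecessary Hierarchical Mean}

\paragraph{Models.} Each group has two conditionally independent measurements, $Y_{i1}\sim\normal(\Lambda,1)$ and $Y_{i2}\sim\normal(\Theta_i,1)$, where $\Theta_i\sim\normal(\Lambda,1)$. The base model has $\Lambda=0$, and the expansion makes $\Lambda$ uniform on $[-1,1]$. Under $Q$, the measurements are independent normals with means $1,-2$ and variances $1,2$.

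\paragraph{Effect on falsifiability.} With $\Sigma=\mathrm{diag}(0,1)$, \eqref{eq:gauss} gives
\[
D_\lambda=\frac{(1-\lambda)^2}2+\frac{(2+\lambda)^2}4,\qquad D_\lambda+J_\lambda=(1-\lambda)^2+\frac{(2+\lambda)^2}3 .
\]
The first has minimum $3/2$, at $\lambda=0$. The second equals $7/3$ at $\lambda=0$ and has minimum $9/4$, at $\lambda=1/4$.

\paragraph{Comparison with Theorem \ref{thm:universal}.} The base value of $\Lambda$ already fits best. Nevertheless the exponent drops from $5/6$ to $3/4$, so the best attainable $p$-value grows by a factor $e^{n/12+o(n)}$.

\section{Conclusions}\label{sec:conc}

The trade-off between identifiability and falsifiability holds for the checks themselves, under misspecification, and after the discrepancy has been optimized. The misfit of a model divides between concentrating its posterior and exposing it to a check. An expansion that reduces the misfit leaves less to divide. The predictive root recovers essentially all of the share available to checks, while the Bayes factor may recover only half.

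Our results have limitations. The prior is proper and is part of what is being tested, so a conflict with the prior alone counts as misfit. At conventional thresholds such as $0.05$, the comparison in Theorem \ref{thm:main}(b) is loose, and the exact description in Theorem \ref{thm:exact}(b) leaves an optimization over events. Finally, we give no guarantee on the cost of computing the predictive root or the statistic $H$ in large models.

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:root}

Let $\mathcal B=\{g\ge0:\|g\|\le1\}$. For $g\in\mathcal B$, put
\[
G(g)=\E_Q\log\big(\Pi g/\sqrt L\big).
\]
The linear map $g\mapsto\Pi g/\sqrt L$ is a contraction from $L^2(\pi)$ to $L^2(Q)$. Hence $G$ is well defined, with values in $[-\infty,0]$ by Jensen's inequality. It is concave, and $G(1)=-D/2$. Its supremum $G_*$ is therefore finite. Since $\log L$ is $Q$-integrable, $\Id=D+2G_*$.

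\paragraph{A maximizer exists and is unique.} Let $G(g_k)\to G_*$, and put $\bar g=(g_k+g_l)/2$. By concavity and scaling,
\[
\tfrac12\big(G(g_k)+G(g_l)\big)\le G(\bar g)\le G_*+\log\|\bar g\| .
\]
Thus $\|\bar g\|\to1$ as $k,l\to\infty$, and $\|g_k-g_l\|^2\le4-4\|\bar g\|^2\to0$. So $g_k$ converges to some $g_*\ge0$ with $\|g_*\|=1$.

The functions $\Pi g_k/\sqrt L$ converge to $\Pi g_*/\sqrt L$ in $L^2(Q)$, and almost surely along a subsequence. Fatou's lemma, applied to the nonnegative function $x-\log x$, gives $G(g_*)\ge G_*$. Every maximizing sequence is Cauchy, so $g_*$ is the only maximizer. Also $\Pi g_*>0$ on $\{L>0\}$, because $G(g_*)$ is finite.

\paragraph{The maximizer yields a root.} Fix $g\in\mathcal B$ and let $X=\Pi g/\Pi g_*$. For $0<t\le1/2$, comparing $g_*$ with $(1-t)g_*+tg$ gives
\[
\E_Q\big[t^{-1}\log(1-t+tX)\big]\le0 .
\]
The integrand is at least $-2\log2$, and tends to $X-1$ as $t\to0$. By Fatou's lemma, $\E_QX\le1$.

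Define $h=L/\Pi g_*$ on $\{L>0\}$ and $h=0$ elsewhere. By \eqref{eq:adjoint},
\[
\langle Sh,g\rangle=\E_QX\le1\quad\text{for all }g\in\mathcal B,
\]
with equality at $g=g_*$. Testing against normalized truncations of $Sh$ shows that $\|Sh\|\le1$. Equality in the Cauchy--Schwarz inequality then gives $Sh=g_*$. Hence $Kh=\Pi g_*$ and $h\cdot Kh=L$.

It follows that $Z=-2\log(\Pi g_*/\sqrt L)$. This is $Q$-integrable, with $J=-2G_*\ge0$. Therefore $\Id+J=D$.

\paragraph{The root is unique.} Let $h'$ be another root and put $g'=Sh'$. Then $\|g'\|=1$ by \eqref{eq:adjoint}, and
\[
\E_Q[\Pi g_*/\Pi g']\le\int h'\,\Pi g_*\,dm=\langle g',g_*\rangle\le1 .
\]
Jensen's inequality gives $G(g')\ge G(g_*)$, so $g'=g_*$. Thus $h'=h$ on $\{L>0\}$, and $h'\ge h$ everywhere. Both functions have the finite integral $\int g_*\,d\pi$ under $m$, so $h'=h$. \qed

\section{Proof of Proposition \ref{prop:stat}}\label{app:stat}

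Recall that $\|Sh\|=1$, and that $2\log h=\log L+Z$ is $Q$-integrable with mean $D+J$.

(a) For tame $u$,
\[
\E_Q[u/h]\le\int u\,Kh\,dm=\langle Su,Sh\rangle\le\|Su\| .
\]
Jensen's inequality gives $W(u)\le D+J$. The truncations $u_k=\min\{\max(h,1/k),k\}$ satisfy $u_k\le h+1$ and $|\log u_k|\le|\log h|$. By dominated convergence, $W(u_k)\to D+J$. Finally, by \eqref{eq:markov} and Jensen's inequality,
\[
\E_Q[-\log p_u]\ge2\,\E_Q\log u-D-\E_Q\log\frac{u\,Ku}L\ge W(u)-D .
\]

(b) On $\{L>0\}$ we have $p_L=p_{\sqrt L}\le K\sqrt L/\sqrt L$ and $e^{Z/2}=h/\sqrt L$. Therefore
\[
\E_Q\big[p_L\,e^{Z/2}\big]\le\int h\,K\sqrt L\,dm=\langle Sh,S\sqrt L\rangle\le1,
\]
and Jensen's inequality gives the bound.

In Section \ref{sec:toy}, as $\epsilon\to0$, we have $\E_Q[-\log p_L]\sim\frac12\log(1/\epsilon)$ and $\E_Q[-\log p_T]\sim\log(1/\epsilon)$. Theorem \ref{thm:main}(c) then gives $J\ge(1-o(1))\log(1/\epsilon)$. So the constant $1/2$ cannot be improved. \qed

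\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\paragraph{Part (a).} Necessity is \eqref{eq:half}. For sufficiency, consider all laws of $(Y,\Phi,U)$ under which $(Y,\Phi)$ follows the model and $U$ is uniform on $[0,1]$ and independent of $\Phi$. They form a convex, tight and weakly closed set, which is therefore weakly compact.

On this set, $\E[U\,u(Y)]$ is a continuous function of the law for bounded continuous $u$. The same holds for $u\in L^2(m)$, by an approximation that is uniform over the set. Hence the functions $\E[U\mid Y=\cdot\,]$ form a convex and weakly compact subset $\mathcal P$ of $L^2(m)$. The set $\mathcal P_+$ of functions in $L^2(m)$ that dominate some member of $\mathcal P$ is then closed and convex.

Suppose that $p$ satisfies the inequalities but $p\notin\mathcal P_+$. By separation there is $u\in L^2(m)$ with
\begin{equation}\label{eq:sep}
\int up\,dm<\inf_{q\in\mathcal P_+}\int uq\,dm .
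\end{equation}
Necessarily $u\ge0$. Put $B_t=\{u>t\}$ and
\[
U=F_\Phi\{u>u(Y)\}+V\,F_\Phi\{u=u(Y)\}.
\]
Given $\Phi$, this variable is uniform, and $\{Y\in B_t\}=\{U\le F_\Phi(B_t)\}$ almost surely. Hence
\[
\E[U\,1_{B_t}(Y)]=\tfrac12\,\E F_\Phi(B_t)^2=\tfrac12\,\mu(B_t^2)\le\int_{B_t}p\,dm .
\]
Integrating over $t>0$ contradicts \eqref{eq:sep}.

So one of our laws has $\E[U\mid Y]\le p(Y)$. Realize it as $U=\tau(Y,\Phi,V)$, where $\tau$ is the conditional quantile function of $U$, and take $T=-\tau$. The variable $\tau(\Yr,\Phi,V^{\mathrm{rep}})$ is uniform given $(Y,\Phi,V)$. Therefore $p_T(Y)=\E[U\mid Y]\le p(Y)$.

\paragraph{Part (b).} Necessity is again \eqref{eq:half}. Assume \eqref{eq:region}, and let $p=\alpha$ on $A$ and $p=1$ elsewhere. For every $B$,
\[
\tfrac12\,\mu(B^2)\le\tfrac12\,\mu\big((B\cap A)^2\big)+m(B\setminus A)\le\int_Bp\,dm,
\]
so (a) applies.

For the last claim, let $A_0=A$ and
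\[
A_{k+1}=\{y\in A_k:K1_{A_k}(y)>2\alpha\},\qquad T=\sum_{k\ge0}2^{-k}1_{A_k}.
\]
On $A_k\setminus A_{k+1}$ we have $p_T=K1_{A_k}\le2\alpha$. On $A_\infty=\bigcap_kA_k$ we have $p_T=K1_{A_\infty}\ge2\alpha$. By \eqref{eq:region} with $B=A_\infty$, equality holds almost everywhere on $A_\infty$.

\paragraph{Part (c).} Subscripts refer to the two models. They share $m$, so (ii) says that $\|S_1u\|\le\|S_2u\|$ for all bounded $u$, each norm being taken under the corresponding prior. The inequality for a given $u$ is unaffected by adding a constant to $u$ or rescaling it.

(ii)$\Rightarrow$(i). We have $W_1(u)\ge W_2(u)$ for every tame $u$. Proposition \ref{prop:stat}(a) gives $J_1\ge J_2$, and so $\Id_1\le\Id_2$.

(i)$\Rightarrow$(ii). It suffices to treat tame $u$ with $\|S_1u\|=1$. Let $Q$ have the bounded density $u\,K_1u$ with respect to $m$. Its predictive root in model 1 is $u$. Therefore
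\[
2\,\E_Q\log u=D+J_1\ge D+J_2\ge W_2(u)=2\,\E_Q\log u-\log\|S_2u\|^2,
\]
and $\|S_2u\|\ge1$.

(ii)$\Rightarrow$(iii). Any $p$-value $p$ of model 2 satisfies $\int_Bp\,dm\ge\frac12\mu_2(B^2)\ge\frac12\mu_1(B^2)$. Apply (a) in model 1.

(iii)$\Rightarrow$(ii). In model 2, the discrepancy $2\cdot1_B(y)+v$ gives equality in \eqref{eq:half}. Applying \eqref{eq:half} to a dominating check of model 1 gives $\|S_11_B\|\le\|S_21_B\|$ for every $B$. Every measurable $u$ with values in $[0,1]$ is the weak-$*$ limit in $L^\infty(\mathbb R^n)$ of a sequence of indicators $1_{B_k}$. The sampling distributions have densities, so $S_j1_{B_k}\to S_ju$ pointwise and boundedly for $j=1,2$. Hence $\|S_1u\|\le\|S_2u\|$. \qed

\section{Proof of Theorem \ref{thm:universal}}\label{app:universal}

Both parts use the following consequence of \eqref{eq:adjoint} and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
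\mu(B\times B')\le\sqrt{\mu(B^2)\,\mu(B'^2)} .
\end{equation}

\subsection{Part (a)}

Fix a discrepancy $T$ and a class $C$ with $m(C)>0$, and put $\kappa=\mu(C^2)/m(C)$. The class is an orbit of the permutations. So $m$ and $Q$ are uniform on it, and $p_H$ is constant on it. By \eqref{eq:cs}, this constant is
\[
\frac1{m(C)}\sum_{C':\ \mu(C'^2)\le\mu(C^2)}\mu(C\times C')\le N_n\kappa .
\]

Let $B=C\cap\{p_T\le\alpha\}$ and $x=|B|/|C|$. The average of $1_{\sigma B}$ over permutations $\sigma$ is $x1_C$, and $\|S1_{\sigma B}\|=\|S1_B\|$. The triangle inequality gives $x^2\mu(C^2)\le\mu(B^2)$. By \eqref{eq:half}, $\mu(B^2)\le2\alpha x\,m(C)$. Hence $x\le2\alpha/\kappa$.

On any class where $p_H>\beta$, it follows that $Q(B)\le(2N_n\alpha/\beta)\,Q(C)$. Summing over these classes proves the claim.

\subsection{Part (b)}

Let $m_\lambda$ be the one-group prior predictive, so that $m=\int m_\lambda^n\,d\nu$ and $\mu=\int\mu_\lambda^n\,d\nu$. Write $D_*=\min D_\lambda$ and $R_*=\min(D_\lambda+J_\lambda)$. Fix $\epsilon>0$.

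\paragraph{Step 1: upper bounds on a typical set.} For each $\lambda$ there are tame functions $u,v$ on $\mathcal X$ with
\begin{equation}\label{eq:uv}
\begin{split}
\E_Q\log v-\log\int v\,dm_\lambda&>D_*-\epsilon,\\
2\,\E_Q\log u-\log\int u(x)u(x')\,d\mu_\lambda&>R_*-\epsilon .
\end{split}
\end{equation}
For $v$, truncate $dQ/dm_\lambda$. For $u$, use Proposition \ref{prop:stat}(a). The conditional expectations of $u$ and $v$ given $\mathcal A_k$ under $m_\lambda$ converge boundedly and $m_\lambda$-almost everywhere. Since $Q\ll m_\lambda$, we may therefore take $u$ and $v$ to be $\mathcal A_k$-measurable for some $k$.

By continuity in total variation, \eqref{eq:uv} persists in a neighborhood of $\lambda$. By compactness, finitely many pairs $(u_j,v_j)$ serve for all $\lambda$. Let $G_n$ be the set of datasets on which the sample mean of each $\log u_j$ and each $\log v_j$ is at least its $Q$-mean minus $\epsilon$. Then $Q^n(G_n)\to1$, and $G_n$ is a union of classes for large $n$. Applying Markov's inequality for each $\lambda$ and integrating gives
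\begin{equation}\label{eq:upper}
m(G_n)\le e^{-n(D_*-2\epsilon)},\qquad\mu(G_n^2)\le e^{-n(R_*-3\epsilon)} .
\end{equation}

\paragraph{Step 2: lower bounds on any likely set.} Suppose that $Q^n(B_n)\ge c>0$ along a subsequence. We claim that eventually along it,
\begin{equation}\label{eq:lower}
m(B_n)\ge e^{-n(D_*+2\epsilon)},\qquad\mu(B_n^2)\ge e^{-n(R_*+2\epsilon)} .
\end{equation}

Fix $\lambda$ in the nonempty open set $O=\{D_\lambda+J_\lambda<R_*+\epsilon\}$. Let $h$ be the one-group predictive root, and let $\gamma=h(x)h(x')\,\mu_\lambda(dx,dx')$. By \eqref{eq:root}, $\gamma$ is a probability measure with both marginals equal to $Q$. Its log density with respect to $\mu_\lambda$ thus has $\gamma$-mean $D_\lambda+J_\lambda$. In the $n$-group model with $\lambda$ fixed, put $h_n(y)=\prod_ih(y_i)$. Then
\[
Q^n(B_n)=\langle S(h_n1_{B_n}),Sh_n\rangle\le\|S(h_n1_{B_n})\|=\gamma^n(B_n^2)^{1/2}.
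\]
By the law of large numbers, $d\gamma^n/d\mu_\lambda^n\le e^{n(R_*+\epsilon)}$ with $\gamma^n$-probability tending to one. Hence
\[
\liminf_n\ e^{n(R_*+\epsilon)}\mu_\lambda^n(B_n^2)\ge c^2 .
\]
Integrate over $O$ using Fatou's lemma. Since $\nu(O)>0$, the second bound in \eqref{eq:lower} follows.

Likewise, if $D_\lambda<D_*+\epsilon$, the law of large numbers for $\log(dQ/dm_\lambda)$ gives $\liminf_n e^{n(D_*+\epsilon)}m_\lambda^n(B_n)\ge c$. Integrating gives the first bound.

\paragraph{Step 3: no check exceeds $J_*$.} Suppose that $Q^n(p_{T_n}\le e^{-nr})$ does not tend to zero. Then Step 2 applies to $B_n=G_n\cap\{p_{T_n}\le e^{-nr}\}$. By \eqref{eq:half} and \eqref{eq:upper}, for infinitely many $n$,
\[
\tfrac12\,e^{-n(R_*+2\epsilon)}\le\tfrac12\,\mu(B_n^2)\le e^{-nr}m(G_n)\le e^{-n(r+D_*-2\epsilon)} .
\]
Thus $r\le J_*+4\epsilon$.

\paragraph{Step 4: $H$ attains $J_*$.} Let $G_n'$ be the union of the classes $C$ with $\mu(C^2)\le\mu(G_n^2)$. For large $n$ and $y\in G_n$ we have $C(y)\subseteq G_n$, and so $\{H\ge H(y)\}\subseteq G_n'$. By \eqref{eq:cs},
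\[
\int_{G_n}p_H\,dm\le\mu(G_n\times G_n')\le N_n\,\mu(G_n^2).
\]
Suppose that $Q^n(p_H>e^{-nr})$ does not tend to zero. Then Step 2 applies to $B_n=G_n\cap\{p_H>e^{-nr}\}$. For infinitely many $n$,
\[
e^{-n(r+D_*+2\epsilon)}\le e^{-nr}m(B_n)\le\int_{G_n}p_H\,dm\le N_n\,e^{-n(R_*-3\epsilon)} .
\]
Since $N_n=e^{o(n)}$, we get $r\ge J_*-5\epsilon$. As $\epsilon$ was arbitrary, Steps 3 and 4 prove the theorem. \qed

\section{Computations for Section \ref{sec:examples}}\label{app:gauss}

Here $m=\normal(0,\imat+\Sigma)$, and the first line of \eqref{eq:gauss} follows by expanding the quadratic in its log density.

Under $\mu$, the pair $(Y,\Yr)$ is centered normal with cross-covariance $\Sigma$. Put $a=(\imat+2\Sigma)^{-1}\delta$. The covariance matrix of the pair maps $(a,a)$ to $(\delta,\delta)$. The translate of $\mu$ by $(\delta,\delta)$ therefore has density $\exp(a^Ty+a^Ty'-a^T\delta)$ with respect to $\mu$.

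Equation \eqref{eq:root} says exactly that $h(y)h(y')\,\mu(dy,dy')$ has marginals $Q$. Let $h_0$ be the predictive root for $Q_0$. Translating the corresponding measure by $(\delta,\delta)$ shows that the root for $Q$ is
\[
h(y)=h_0(y-\delta)\exp\big(a^Ty-\tfrac12a^T\delta\big).
\]
Since $D+J=2\E_Q\log h$, we obtain $D(Q)+J(Q)=D(Q_0)+J(Q_0)+a^T\delta$. Subtracting the first line of \eqref{eq:gauss} gives the second.

In Example 1, $c_\sigma$ is $J(Q_0)$ for $Q_0=\normal(0,1)$ and $\Sigma=\sigma^2$. By \eqref{eq:sandwich},
\begin{align*}
c_\sigma&\le\KL(Q_0\otimes Q_0\,\|\,\mu)-\KL(Q_0\,\|\,m)\\
&=\frac12\Big[\log\frac{1+2\sigma^2}{1+\sigma^2}+\frac{\sigma^2}{1+\sigma^2}-\frac{2\sigma^2}{1+2\sigma^2}\Big]\le\frac12\log2 .
\end{align*}

\end{document}
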